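\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{problem}{Problem}
\newproof{proof}{Proof}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Stateless Replica Placement in Hierarchical Failure Domains: A Law of the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large storage systems locate replicas by hashing, which needs no directory and moves little data when the cluster changes. We determine how close such \emph{stateless} schemes can come to an optimal placement in a tree of failure domains. Each block has $\rho$ replicas, and each server is to store a prescribed fraction of the blocks, its load, which we assume to be at most $1/2$. In an optimal placement, a domain of total load $\mu$ holds $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$ replicas of every block. Assuming ideal hash functions, we give a stateless scheme that meets the loads exactly in expectation and keeps every domain within $O(1+\sqrt{\mu\log\log\mu})$ of this number for every block. When the loads change, its expected data movement exceeds the unavoidable amount by a constant factor, independent of the tree and of $\rho$. We prove that this deviation has the best possible order: on binary trees, deviation $o(\sqrt{\mu\log\log\mu})$ forces the factor of every stateless scheme to grow without bound with $\rho$. We also find tight bounds below the threshold. For deviation $O(1+\sqrt\mu)$ the best factor over worst-case trees is $\Theta(\log^*\rho)$, and for deviation $O(1+\mu^\gamma)$ with $0<\gamma<1/2$ it is $\Theta(\log\log\rho)$.
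\end{abstract}

\end{frontmatter}

\section{Introduction}

A cloud provider protects a block of data, or a service, by keeping several replicas of it. The protection depends on where they are kept. Servers share racks, switches and power feeds, and replicas inside one such \emph{failure domain} are lost together. Mills, Chandrasekaran and Mittal \cite{MCM} modeled the domains by a tree, defined when a placement is optimal, and gave algorithms that find one. They offered optimization as an alternative to CRUSH \cite{CRUSH}, which scatters replicas over the same kind of tree by hashing.

Hashing has two advantages. It is \emph{stateless}: a client computes the locations of a block from its name and a description of the cluster. It can also be \emph{stable}: when servers are added, removed or reweighted, few replicas move. The cost is a loss of control over the placement. The designers of the Garage storage system, for instance, tried several stateless methods before turning to a stored assignment \cite{Garage}. In this work we ask how much optimality a stateless and stable scheme must give up.

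Two scenarios show the tension. Let the \emph{load} of a server be the fraction of all blocks that it should store, so that the loads add up to the number $\rho$ of replicas per block. Lay the servers around a ring in tree order, each occupying an arc as long as its load. In Scenario I, the replicas of a block are put at unit spacing with a hashed offset, as in systematic sampling \cite{Madow}. This is optimal in every domain. But if we retire one small server and install another halfway around the ring, half of all replicas may move. In Scenario II, each replica is hashed independently. Few replicas now move, but an unlucky block has all of its replicas in one rack.

For a single replica, stable hashing is well understood \cite{Broder,Karger,Thaler}. Several replicas on unequal servers, without failure domains, were studied in \cite{Brinkmann,Spread}. The stateless form of that problem is known as correlated sampling on the hypersimplex. Chen et al.\ \cite{Chen} came within a factor $O(\log n)$ of the unavoidable movement for $n$ servers, and Naor et al.\ \cite{Naor} improved this to $O(\log\rho)$. Anari, Haqi and Ma \cite{Anari} obtained a constant factor for maximum-entropy sampling under a spectral hypothesis, and Cesari and Colomboni \cite{Cesari} made the constant unconditional. These are the closest results to ours. Maximum-entropy sampling, however, can return any $\rho$ servers of positive load, so it gives an individual block no guarantee against correlated failure. Conversely, the algorithms for failure-aware placement in \cite{KR,MCM,Multitrees} do not address movement.

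\paragraph{Our Contributions:}
We give a stateless scheme that meets the loads exactly in expectation and, in expectation, moves a constant times the unavoidable amount of data. A domain of total load $\mu$ receives $\mu\pm O(1+\sqrt{\mu\log\log\mu})$ replicas of \emph{every} block, and never more than $\lceil(1+\eps)\mu\rceil$, where $\lceil\mu\rceil$ is optimal. Here $\eps\in(0,1]$ is any constant, and each server's load must be at most $1/(1+\eps)$. The second guarantee is the relevant one for a few copies of a file, and the first for a service with many tasks. Both hold for every interval of servers, so they also cover the consecutive-ones failure models proposed in \cite{MCM}.

We then prove that on binary trees no stateless scheme with a bounded movement factor has deviation $o(\sqrt{\mu\log\log\mu})$. Thus the envelope of a random walk \cite{Khinchin} is the threshold for stable hashing, however the replicas are correlated. Below the threshold we obtain the matching upper and lower bounds of Table~\ref{tab}.

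\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Deviation $s(\mu)$ & Movement factor $\alpha(\rho)$\\
\hline
$\sqrt{\mu\log\log\mu}$ & $1$\\
$\sqrt{\mu}\,(\log\log\mu)^\gamma$, \ $0\le\gamma<1/2$ & $\log^*\rho$\\
$\mu^\gamma$, \ $0<\gamma<1/2$ & $\log\log\rho$\\
$(\log\mu)^\gamma$, \ $\gamma>1$ & $\log\rho/\log\log\rho$\\
\hline
\end{tabular}
\caption{For loads at most $1/2$ and worst-case trees, deviation $O(1+s)$ costs a factor $\Theta(\alpha)$ in movement. Constants may depend on $\gamma$. See Theorem~\ref{t:main}.}\label{tab}
\end{table}

\paragraph{Roadmap:}
Section~\ref{s:model} defines the problem and states the main theorem. Section~\ref{s:upper} presents the scheme, and Section~\ref{s:lower} proves the lower bounds. Section~\ref{s:future} lists open questions.

\section{Modeling}\label{s:model}

We use the model of \cite{MCM}. The nodes of a rooted tree are failure domains, and its leaves $L$ are servers. We fix a left-to-right order, in which the set $L_u$ of leaves below any node $u$ is an interval. A \emph{placement} is a set $P\subseteq L$ of size $\rho$, and the \emph{failure number} of $u$ is $f(u,P)=|P\cap L_u|$. The \emph{failure aggregate} of $P$ lists how many nodes have failure number $\rho,\rho-1,\dots,0$. Placements $P_1,\dots,P_m$ of $m$ blocks are \emph{optimal} if they respect the server capacities and the sum of their aggregates is lexicographically least.

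\begin{definition}[load vector]
A \emph{load vector} is a vector $x\in[0,1]^L$ with sum $\rho$. The load of a node $u$ is $x(u)=\sum_{\ell\in L_u}x_\ell$.
\end{definition}

An absent server has load zero, so adding or removing a server or a whole rack is a change of the load vector. The following standard argument identifies the optimal placements for given loads.

\begin{proposition}\label{p:opt}
Let $x$ be a load vector such that the capacities $mx_\ell$ are integers. Placements $P_1,\dots,P_m$ respecting these capacities are optimal if and only if $f(u,P_i)\in\{\lfloor x(u)\rfloor,\lceil x(u)\rceil\}$ for all $u$ and $i$.
\end{proposition}
\begin{proof}
All capacity is used, so the $m$ failure numbers of $u$ add up to $mx(u)$. If two of them differ by two or more, moving a unit from the larger to the smaller decreases their histogram lexicographically. The contribution of $u$ is therefore least exactly when the stated condition holds at $u$. To meet the condition at all nodes at once, list $mx_\ell$ copies of each server from left to right and deal them cyclically to the blocks. \qed
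\end{proof}

Thus $|f(u,P)-x(u)|$ measures, to within one replica, how far $P$ is from optimal at $u$.

\begin{definition}[stateless scheme]
A \emph{stateless scheme} on a class of load vectors maps a load vector $x$ and a random seed $\omega$ to a placement $P(x)=P(x,\omega)$. The distribution of $\omega$ does not depend on $x$. The scheme
\begin{enumerate}
\item[a)] is \emph{fair} if $\Pr[\ell\in P(x)]=x_\ell$ for all $x$ and $\ell$;
\item[b)] has \emph{movement factor} $\alpha$ if $\Ex|P(x)\triangle P(x')|\le\alpha\|x-x'\|_1$ for all $x,x'$;
\item[c)] has \emph{deviation} $s$ if, for all $x$, with probability one, $|f(u,P(x))-x(u)|\le s(x(u))$ for every node $u$.
\end{enumerate}
\end{definition}

The seed stands for an ideal hash of the name of a block. Under a fair scheme, the number of blocks on server $\ell$ is binomial with mean $mx_\ell$. Any method that achieves the loads $x$ and then $x'$ changes at least $\|x-x'\|_1$ memberships per block on average. Hence $\alpha$ compares the movement with the unavoidable amount, and fairness implies $\alpha\ge1$.

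\begin{problem}[Stateless Replica Placement]
Given a function $s$, find a fair stateless scheme with deviation $s$ and the least possible movement factor.
\end{problem}

Throughout, $\log t$ means $\max(1,\ln t)$.

\begin{theorem}\label{t:main}
Consider stateless schemes on the load vectors with entries at most $1/2$. In a) and b), let $(s,\alpha)$ be a row of Table~\ref{tab}.
\begin{enumerate}
\item[a)] There is a constant $C$ such that, for every tree and every $\rho$, some fair scheme has deviation $C(1+s)$ and movement factor $O(\alpha(\rho))$.
\item[b)] For every constant $C$, every fair scheme with deviation $C(1+s)$ on a complete binary tree with at least $3\rho$ leaves has movement factor $\Omega(\alpha(\rho))$.
\item[c)] Let $s$ be any nondecreasing function with $s(\mu)=o(\sqrt{\mu\log\log\mu})$. On the trees in b), the least movement factor of a scheme with deviation $s$ tends to infinity with $\rho$.
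\end{enumerate}
\end{theorem}

\section{Solving Stateless Replica Placement}\label{s:upper}

We cut the ring into short cells and round the length of each cell to a number of replicas. The rounding errors form a random walk. We watch this walk at every scale and correct it only where it strays too far. A change of load must then pay only for the scales at which a correction is near, and the thresholds are chosen to make these few.

Put $b=1000$ and $w_k=\sqrt{b^k\log(k+1)}$. A \emph{gauge} is a sequence $1=\sigma_0\le\sigma_1\le\cdots$ with $\sigma_{j+1}\le100\sigma_j$. It specifies the error tolerated at level $j$, and it determines certain levels, called \emph{resets}, at which accumulated error is removed. Level $0$ is a reset. If $i$ is the last reset below $j$, then $j$ is a reset exactly when $w_{j-i}>\sigma_j$. Let $\nu$ be the number of resets $j$ with $b^j\le\rho$.

\begin{theorem}\label{t:upper}
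For every gauge and every $\eps\in(0,1]$, there is a fair stateless scheme on the load vectors with entries at most $1/(1+\eps)$ whose movement factor is $O(\eps^{-2}+\nu\eps^{-1})$. With probability one, every interval $I$ of servers, of total load $\mu$, satisfies
\begin{align}
|P(x)\cap I|&\le\lceil(1+\eps)\mu\rceil,\label{e:ceil}\\
\big||P(x)\cap I|-\mu\big|&=O\Big(1+\sum_{j:\ b^j\le\eps\mu}\sigma_j\Big).\label{e:dev}
\end{align}
The implied constants are absolute.
\end{theorem}

\subsection{The Rotation Property for Fair Schemes}

The seed gives each server several independent Poisson processes of unit intensity on $[0,1)\times[0,\infty)$, distinguished by \emph{color}. The two coordinates of a point are its \emph{offset} and its \emph{priority}. Each point $p$ also carries independent marks $U_p$ and $V_p$, uniform on $[0,1)$. We ignore events of probability zero.

Given $x$, server $\ell$ contributes the arc $[0,x_\ell)$, with the points whose offsets lie in it. Joining the arcs from left to right gives a ring of length $\rho$, on which each color is again a Poisson process. Points keep their identity when $x$ changes. The \emph{winner} of a set of positive length, in a given color, is its point of least priority. As in min-wise hashing \cite{Broder}, two sets $I,J$ have different winners with probability $|I\triangle J|/|I\cup J|$.

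Our algorithm selects $\rho$ points and returns the servers that own them. It never looks at the boundaries between servers, and this gives fairness without any calibration.

\begin{lemma}\label{l:rot}
Suppose that a rule commutes with rotations of the ring and selects $\rho$ points, with consecutive points at least $1/(1+\eps)$ apart. If all loads are at most $1/(1+\eps)$, the rule gives a fair scheme satisfying \eqref{e:ceil}.
\end{lemma}
\begin{proof}
If a half-open arc of length $\mu$ contains $k\ge1$ selected points, then $(k-1)/(1+\eps)<\mu$. This gives \eqref{e:ceil} and shows that no server owns two of the points. The expected number of selected points in a set is a rotation-invariant measure of total mass $\rho$, so it equals length. Server $\ell$ is therefore chosen with probability $x_\ell$. \qed
\end{proof}

For the analysis, we also run the rule on rings of length between $\rho$ and $\rho+1$, still selecting $\rho$ points. A \emph{$\delta$-insertion} takes a ring of length $\rho$ and lengthens the arc of one server by $\delta\le1$. The number of points that it \emph{changes} in a set is the size of the symmetric difference of the old and new sets.

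\begin{lemma}\label{l:ins}
If every $\delta$-insertion changes at most $\alpha\delta$ selected points in expectation, then the scheme has movement factor $\alpha$.
\end{lemma}
\begin{proof}
Pass from $x$ to $x'$ by transfers of load between pairs of servers, of total amount $\|x-x'\|_1/2$. A transfer of $\delta$ is a $\delta$-insertion followed by the reverse of one. Now apply the triangle inequality. \qed
\end{proof}

\subsection{The Placement Algorithm}

\subsubsection{Divide Phase}

We first cut the ring in a stable way at every scale. The next lemma is a continuous analogue of history-independent partitioning \cite{Bender}. Its proof is in the appendix.

\begin{lemma}\label{l:net}
Let $d\ge1$ and $\rho\ge bd$. There is a rule that picks a set of points, called a \emph{net}, in which all gaps between consecutive points lie in $[d,5d]$. The rule commutes with rotations, uses two colors, and ignores the marks $U_p$. A $\delta$-insertion changes $O(\delta/d)$ points of the net in expectation.
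\end{lemma}

Let $d_j=d_0b^j$, where $d_0=\Theta(1/\eps)$ is fixed after Lemma~\ref{l:size}. If $\rho<bd_0$, the whole ring is a single \emph{cell} $c$, starting at the winner of the ring. We then set $N_c=\rho$ and skip to the select phase.

Otherwise, let $h$ be largest with $bd_h\le\rho$. For $0\le j\le h$, build a net $A_j$ with parameter $d_j$, using new colors each time. The points of $A_j$ are the level-$j$ nodes of an auxiliary tree, which we call the \emph{hierarchy}. For $j<h$, the parent of a point of $A_j$ is the nearest preceding point of $A_{j+1}$. The points of $A_h$ are the children of a root at level $h+1$. We identify each point of $A_0$ with its \emph{cell}, the arc from it to the next point of $A_0$. In the rest of this section, nodes are nodes of the hierarchy.

The bounds on the gaps have the following consequences.
\begin{enumerate}
\item[(H1)] The number of children of an internal node is at least $200$ and at most an absolute constant.
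\item[(H2)] A node of level $j\le h$ has at most $6b^{j-i}$ descendants at level $i$, since they lie in an arc of length $5(d_j+d_{j-1}+\cdots)\le6d_j$.
\item[(H3)] The cells below a node of level $j\le h$ are consecutive, are not all of the cells, and have total length at least $d_j-5(d_{j-1}+d_{j-2}+\cdots)\ge d_j/2$.
\end{enumerate}

\subsubsection{Combine Phase}

This phase assigns a number $N_c$ of replicas to each cell. If $c$ runs from $p$ to $p'$, let $n_c$ be the integer nearest to $|c|+U_{p'}-U_p$, and define its \emph{error}
\[
e_c=n_c-(|c|+U_{p'}-U_p).
\]
The marks act as a dither \cite{Schuchman}. Given the nets, the errors of any run of consecutive cells that omits some cell are independent and uniform on $(-\frac12,\frac12)$, because the differences of the marks are independent and uniform modulo $1$.

For $1\le j\le h$, define a threshold $t_j$. If $j$ is a reset, let $t_j=1$. Otherwise let $t_j=1+5w_{j-i}$, where $i$ is the last reset below $j$. In both cases $t_j\le6\sigma_j$.

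We first go up the hierarchy. At a node $v$ of level $j\in\{1,\dots,h\}$, let $y_v$ be the sum of the errors of its children. Its \emph{correction} $r_v$ is the integer of least absolute value with $|y_v-r_v|\le t_j$, and its error is $e_v=y_v-r_v$. At the root, define $y_{\rm root}$ in the same way and put
\begin{equation}\label{e:root}
r_{\rm root}=\sum_{\text{cells }c}n_c-\sum_{v\ne{\rm root}}r_v-\rho
=y_{\rm root}+(\text{length of the ring})-\rho .
\end{equation}
Here and below, cells have correction zero.

We then go down the hierarchy, starting with $q_{\rm root}=0$. An internal node $v$ with children $v_0,\dots,v_{k-1}$, listed by priority, sets
\[
q_{v_i}=\lfloor(q_v+r_v+i)/k\rfloor .
\]
These numbers add up to $q_v+r_v$, and each is nondecreasing in $q_v+r_v$. Finally, each cell receives $N_c=n_c-q_c$ replicas. By \eqref{e:root}, $\sum_cN_c=\rho$.

\begin{lemma}\label{l:size}
At a node $v$ of level $j$, the numbers $e_v,r_v,q_v$, where defined, are $O(\sigma_j)$ in absolute value. So is the sum of $N_c-|c|$ over the cells below $v$. The constants are absolute, and in particular do not depend on $d_0$.
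\end{lemma}
\begin{proof}
We have $|e_v|\le6\sigma_j$. For internal $v$, (H1) gives $|r_v|\le|y_v|+1\le C_1\sigma_{j-1}$ with $C_1$ absolute. Suppose that $|q_v|\le C_2\sigma_j$. Then each child $u$ of $v$ has
\[
|q_u|\le\frac{100C_2\sigma_{j-1}+C_1\sigma_{j-1}}{200}+1\le C_2\sigma_{j-1},
\]
provided $C_2\ge C_1/100+2$. Induction from the root bounds all $q_v$. For a non-root node $v$, the marks telescope, so the sum of $N_c-|c|$ below $v$ is $e_v-q_v$ plus a difference of two marks. At the root this sum lies in $[-1,0]$. \qed
\end{proof}

In particular, $|N_c-|c||\le C_0$ for an absolute constant $C_0\ge1$. We take $d_0=4C_0/\eps$.

\subsubsection{Select Phase}

Divide each cell $c$ into $N_c$ equal parts. The initial arc of length $\eps/4$ of each part is a \emph{window}. Select the winner of every window, in a new color.

Each part has length at least $d_0/(d_0+C_0)\ge1-\eps/4$. Consecutive selected points are therefore at least $1-\eps/2\ge1/(1+\eps)$ apart. All three phases commute with rotations, so Lemma~\ref{l:rot} gives fairness and \eqref{e:ceil}.

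To prove \eqref{e:dev}, consider an arc of length $\mu$. It consists of a run of whole cells and at most two pieces of cells. The number of selected points in a piece differs from its length by at most $C_0+2$. Split the run into maximal subtrees of the hierarchy. Their parents straddle an end of the run, so by (H1) there are $O(1)$ such subtrees at each level. By (H3), level $j$ occurs only if $d_j/2\le\mu$, which implies $b^j\le\eps\mu$. Lemma~\ref{l:size} now gives \eqref{e:dev}. If the arc is the whole ring, its deviation is zero.

\subsection{Bounding the Data Movement}

Call a node $v$ of level $j\in\{1,\dots,h\}$ \emph{alert} if $|y_v|\ge t_j-1$. Such a node has $r_v=0$ unless it is alert.

\begin{lemma}\label{l:alert}
Condition on everything except the marks $U_p$. Then every node has $O(\nu)$ alert ancestors in expectation.
\end{lemma}
\begin{proof}
Let $v$ have a level $j\le h$ that is not a reset, and let $i$ be the last reset below $j$. By (H3), the errors of the cells below $v$ are independent and symmetric. Since $e_u$ is an odd function of $y_u$, the children of each node $u$ in this subtree have independent symmetric errors.

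Let $k_u$ count the level-$i$ nodes in the subtree of $u$. We claim that $\Ex\exp(\theta e_u)\le\exp(\theta^2k_u/2)$ for all real $\theta$ and all $u$ of level at least $i$. At level $i$ this holds because $|e_u|\le1$. Above level $i$, independence gives the bound for $y_u$. It passes to $e_u$ because $|e_u|\le|y_u|$, so that $\Ex\cosh(\theta e_u)\le\Ex\cosh(\theta y_u)$.

The bound for $y_v$, together with (H2), yields
\[
\Pr[v\text{ is alert}]\le2\exp\Big(-\frac{25w_{j-i}^2}{12\,b^{j-i}}\Big)\le\frac{2}{(j-i+1)^2}.
\]
Hence a reset and the levels before the next reset contribute $O(1)$ in total. \qed
\end{proof}

Call a cell \emph{altered} by an insertion unless it occurs both before and after it, with the same two endpoints and the same $N_c$.

\begin{lemma}\label{l:cells}
If $\rho\ge bd_0$, a $\delta$-insertion alters $O(\nu\delta)$ cells in expectation.
\end{lemma}
\begin{proof}
Condition on everything except the marks $U_p$. Write $\Delta$ for the absolute change of a quantity, taking quantities at absent nodes to be zero. We use two facts. First, at a non-root node, $r_v$ is a nondecreasing step function of $y_v$ whose jumps have size $1$ and are at least $1$ apart. Second, if $v$ has the same children before and after the insertion, then by monotonicity
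\begin{equation}\label{e:down}
\sum_{u\text{ child of }v}\Delta q_u\le\Delta q_v+\Delta r_v .
\end{equation}

\emph{Case 1: no net changes.} The hierarchy stays the same, and one cell $c$ grows by $\delta$. Then $\Ex\Delta n_c=\delta$, and $e_c$ decreases by $\delta$ modulo $1$.

Let $v$ be a proper ancestor of $c$ other than the root, and fix the errors of the other cells below $v$. By the first fact, each map $y_u\mapsto e_u$ preserves residues modulo $1$ and sends values less than $1$ apart to values less than $1$ apart. So, as $e_c$ ranges over its unit interval, $y_v$ takes each residue once, and its values are pairwise less than $1$ apart. Thus $y_v$ is uniform on an interval of length $1$, and the insertion shifts it cyclically in that interval by $\delta$.

On this interval $r_v$ has at most one jump. If it has one, then $v$ is alert throughout the interval. Hence $\Ex\Delta r_v\le2\delta\Pr[v\text{ is alert}]$. Lemma~\ref{l:alert} and the first expression in \eqref{e:root} give $\Ex\sum_v\Delta r_v=O(\nu\delta)$. By \eqref{e:down}, this also bounds the expected sum of $\Delta q_c$ over all cells.

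\emph{Case 2: some net changes.} Let $k_j$ be the number of changed points of $A_j$. Call a node \emph{disturbed} if it occurs in only one of the two hierarchies, if its set of children changes, or if it is a cell whose arc changes. A changed point accounts for at most three disturbed nodes: itself, its predecessor in the net, and its parent. The cell containing the insertion accounts for one more. Let $W$ be the sum over the disturbed nodes of $\sigma_j$, where $j$ is the level of the node. Then $W=O(\sum_jk_j\sigma_j)$.

At an undisturbed internal node other than the root, the first fact gives $\Delta r_v\le\Delta y_v+1$ and $\Delta e_v=|\Delta y_v-\Delta r_v|$. Therefore
\[
\Delta e_v+\Delta r_v\le\sum_{u\text{ child of }v}\Delta e_u+2\cdot\mathbf 1[\Delta r_v\ne0].
\]
At an undisturbed root, $\Delta r_{\rm root}\le\sum_u\Delta e_u+1$ by \eqref{e:root}. Add all these inequalities. On the right, the terms $\Delta e_u$ of undisturbed internal nodes cancel against the left, and those of undisturbed cells vanish. Bounding the terms of disturbed nodes by Lemma~\ref{l:size}, we get
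\[
\sum_v\Delta r_v=O(W+Z),
\]
where $Z$ counts the undisturbed non-root nodes with $\Delta r_v\ne0$. Each such node is alert in one of the two hierarchies. It also has a downward path of undisturbed nodes leading to a disturbed node, of which it is an ancestor in both hierarchies. Lemma~\ref{l:alert} thus gives $\Ex Z=O(\nu W)$.

Now apply \eqref{e:down} at the undisturbed nodes and Lemma~\ref{l:size} at the children of the disturbed ones. The sum of $\Delta q_c$ over all cells is $O(W+Z)$. An altered cell is disturbed or has $\Delta q_c\ge1$, so the conditional expected number of altered cells is $O(\nu\sum_jk_j\sigma_j)$. Finally, Lemma~\ref{l:net} gives $\Ex k_j=O(\delta/1000^j)$, while $\sigma_j\le100^j$. Case 2 therefore contributes $O(\nu\delta)$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{t:upper}]
Only the movement factor remains. Each altered cell contains $O(1/\eps)$ selected points, so these cells contribute $O(\nu\delta/\eps)$ changed points. If the ring is a single cell, its starting point changes with probability at most $\delta/\rho$, which contributes $O(\delta)$.

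An unaltered cell selects the same points unless it contains the insertion. In that case, each of its $O(1/\eps)$ windows changes by a set of length $O(\delta)$, and so changes its winner with probability $O(\delta/\eps)$. Lemma~\ref{l:ins} completes the proof. \qed
\end{proof}

\begin{proof}[Theorem~\ref{t:main}a]
Take $\eps=1$. In each of the following cases, the right side of \eqref{e:dev} is $O(1+s(\mu))$ for the corresponding row. To bound $\nu$, note that consecutive resets $i<j$ satisfy $b^{j-i}\ge w_{j-i}>\sigma_j$, and that only levels $j=O(\log\rho)$ count.
\begin{enumerate}
\item[1)] For $\sigma_j=w_j$, the only reset is $0$, so $\nu=1$.
\item[2)] For $\sigma_j=b^{j/2}$, we get $\log(j-i+1)>b^i$, so $\nu=O(\log^*\rho)$.
\item[3)] For $\sigma_j=b^{\gamma j}$, we get $j>i/(1-\gamma)$, so $\nu=O(\log\log\rho)$.
\item[4)] For $\sigma_j=(j+1)^{\min(1,\gamma-1)}$, we get $j-i=\Omega(\log j)$, so $\nu=O(\log\rho/\log\log\rho)$. \qed
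\end{enumerate}
\end{proof}

\section{Lower Bounds for Stateless Replica Placement in Binary Trees}\label{s:lower}

When the load of a server changes by $1/2$, the error $f(u,P)-x(u)$ of each domain above it changes by at least $1/2$, since replicas are whole. Unless the scheme compensates elsewhere, these changes add up like independent steps. We show that every sufficiently long range of heights forces a constant amount of compensation within that range. The amounts for disjoint ranges then add.

Take a complete binary tree with at least $3\rho$ leaves, and let $H=\lfloor\log_2\rho\rfloor$. Call the leaves of one subtree of height $H$ \emph{active}. Give each active server a sign $z_\ell\in\{-1,1\}$ and the load $x_\ell=(1+z_\ell)/4$. Give it also its own partner outside that subtree, with load $1/2-x_\ell$. Let $2\rho-2^H$ further servers have load $1/2$, and the rest load zero. This defines a load vector, and flipping one sign changes it by $1$ in the $\ell_1$ norm.

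Fix a scheme with movement factor $\alpha$. Choose the signs and an active server $\ell$ uniformly, and flip $z_\ell$. Let $M_k$ be the expected number of servers that enter or leave the placement and whose lowest common ancestor with $\ell$ has height $k$. Then
\begin{equation}\label{e:budget}
\sum_kM_k\le\alpha .
\end{equation}

Let $s$ be nondecreasing. We need only one of the following two assumptions. The first bounds overloads alone. The second permits occasional violations, and follows from deviation $s$.
\begin{enumerate}
\item[(A)] The scheme is fair, and for all $x$ and $u$ we have $f(u,P(x))\le x(u)+s(x(u))$ with probability one.
\item[(B)] For every $x$ and every server, with probability at least $0.99$, all ancestors $u$ of that server satisfy $|f(u,P(x))-x(u)|\le s(x(u))$.
\end{enumerate}

\begin{theorem}\label{t:range}
There is an absolute constant $C_3$ with the following property. Assume {\rm(A)} or {\rm(B)}. Let $g\ge1$, and let $a\ge0$ and $K\ge\exp(C_3g^2)$ be integers such that $a+2K\le H$ and
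\begin{equation}\label{e:cond}
s(2^{a+k})\le g\,2^{k/2}\qquad\text{for }K<k\le2K .
\end{equation}
Then $\sum_{a<k\le a+2K}M_k\ge1/600$.
\end{theorem}

The proof rests on an inequality for the discrete cube. For a function $F$ on $\{-1,1\}^n$, let $\partial_jF$ be half the difference between its values at $z_j=1$ and at $z_j=-1$. Expectations and norms refer to the uniform measure. Let $n=2^{2K}$, and let $\mathcal V$ consist of the dyadic intervals of $\{1,\dots,n\}$ of sizes $2^k$ with $K<k\le2K$. Each index lies in exactly $K$ members of $\mathcal V$.

\begin{lemma}\label{l:cube}
There is an absolute constant $C_4$ with the following property. Let $\Gamma\ge1$ and $K\ge\exp(C_4\Gamma^2)$. Suppose that functions $G_v$ with values in $[0,1]$ and $B_j\ge0$ satisfy, at every point of the cube,
\begin{equation}\label{e:drift}
\Gamma\sqrt{|v|}\;\partial_jG_v\ \ge\ G_v-B_j\qquad\text{for all }j\in v\in\mathcal V .
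\end{equation}
Then
\[
\frac1n\sum_j\Ex B_j\ \ge\ \frac1{2Kn}\sum_{v\in\mathcal V}|v|\,\Ex G_v-\frac1{100}.
\]
\end{lemma}

\subsection{From the Cube to Data Movement}

\begin{proof}[Theorem~\ref{t:range}]
Choose uniformly a node of height $a+2K$ in the active subtree. Call its $n=2^{2K}$ descendants of height $a$ \emph{units}, and choose one server uniformly in each unit. Draw the seed and the signs of all other active servers. Condition on these choices, so that the placement is a function of the remaining signs $z\in\{-1,1\}^n$.

Let $X_j$ be the failure number of unit $j$ minus its load. Each $v\in\mathcal V$ corresponds to a tree node, for which the same difference is $X_v=\sum_{j\in v}X_j$. As $2\partial_jX_j\in\mathbb Z+\frac12$, we have $|\partial_jX_j|\ge\frac14$ everywhere.

For independent uniform $z,z'$, replacing the coordinates one at a time shows that $\Ex|F(z)-F(z')|\le\sum_i\Ex|\partial_iF|$. Apply this to $F=\partial_jX_j$, noting that $\partial_jF=0$ and $\Ex|\partial_iF|\le\Ex|\partial_iX_j|$. Some value $a_j$ of $\partial_jX_j$ then satisfies
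\[
\Ex|\partial_jX_j-a_j|\le\sum_{i\ne j}\Ex|\partial_iX_j| .
\]
Reversing the meaning of the sign $z_j$ if necessary, we may assume that $a_j\ge\frac14$. Put
\[
D_j=|\partial_jX_j-a_j|+\sum_{i\ne j}|\partial_jX_i| .
\]
Then $\partial_jX_v\ge\frac14-D_j$ for $j\in v$, and $\sum_j\Ex D_j\le2\sum_j\sum_{i\ne j}\Ex|\partial_jX_i|$. Flipping $z_j$ leaves the loads of the other units unchanged. So $2\sum_{i\ne j}|\partial_jX_i|$ is at most the number of servers in those units that enter or leave the placement. Writing $\overline\Ex$ for the expectation that also averages over the conditioned choices, we obtain
\begin{equation}\label{e:D}
\frac1n\sum_j\overline\Ex D_j\le\sum_{a<k\le a+2K}M_k .
\end{equation}

Let $S_v=g\sqrt{|v|}$. By \eqref{e:cond} and monotonicity, $S_v$ is at least the deviation allowed at $v$. Define
\[
G_v=\min\{1,\exp(X_v/S_v-1)\}.
\]
Let $O_j$ be the indicator that $X_v>S_v$ for some $v\ni j$, for at least one of the two values of $z_j$. We claim that \eqref{e:drift} holds with $\Gamma=10g$ and $B_j=18D_j+O_j$.

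Suppose first that $D_j\le\frac18$ and $O_j=0$. Raising $z_j$ increases $X_v$ by at least $\frac14$, and $G_v$ equals the exponential at both values of $z_j$. Hence
\[
\partial_jG_v\ge\tfrac12\big(1-\exp(-1/(4S_v))\big)G_v\ge G_v/(10S_v).
\]
Otherwise, $G_v\le1\le8D_j+O_j$. Since $G_v$ is a nondecreasing $(1/S_v)$-Lipschitz function of $X_v$, we have $10S_v\partial_jG_v\ge-10D_j\ge G_v-B_j$. This proves the claim.

Under (A), $O_j=0$ and $\overline\Ex X_v=0$, so Jensen's inequality gives $\overline\Ex G_v\ge e^{-1}$. Under (B), $\overline\Ex O_j\le0.02$ and $\overline\Ex G_v\ge0.99e^{-2}>0.13$. Take $C_3=100C_4$, apply Lemma~\ref{l:cube}, and average over the conditioned choices. In either case,
\[
\frac{18}n\sum_j\overline\Ex D_j\ge0.065-0.01-0.02>0.03 .
\]
The theorem follows from \eqref{e:D}. \qed
\end{proof}

\begin{proof}[Theorem~\ref{t:main}b and c]
Suppose that for each $a$ there are $K=K(a)$ and $g\ge1$ satisfying \eqref{e:cond} and $K\ge\exp(C_3g^2)$. Put $a_0=0$ and $a_{i+1}=a_i+2K(a_i)$. By Theorem~\ref{t:range} and \eqref{e:budget}, $\alpha\ge i/600$ whenever $a_i\le H$.

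For c), fix $a$. The least $g\ge1$ satisfying \eqref{e:cond} has $g^2=o(\log K)$ as $K\to\infty$. So $K(a)$ exists, and $\alpha\to\infty$ as $H\to\infty$.

For b), the first row follows from fairness. Let $C'$ be a large constant depending on $C$ and $\gamma$. In the second row we can take $g^2=O(2^a(\log(a+2K))^{2\gamma})$. Since $2\gamma<1$, the choice $K=\lceil\exp(2^{C'(a+1)})\rceil$ works, and there are $\Omega(\log^*H)$ ranges. In the third row, $g=1$ and $K=\lceil C'(a+1)\rceil$ work, giving $\Omega(\log H)$ ranges. In the fourth, $g=1$ and $K=\lceil C'\log(a+2)\rceil$ work, giving $\Omega(H/\log H)$ ranges. Finally, $H=\Theta(\log\rho)$. \qed
\end{proof}

\subsection{Proof of the Cube Inequality}

We bias the signs in $v$ toward $1$. A bounded function cannot keep growing as \eqref{e:drift} demands, so the $B_j$ must be large under the biased measure. Each such measure is far from uniform, but their average over many scales is close to it. Averaging over scales is the source of the iterated logarithm in adaptive hypothesis testing \cite{Spokoiny}. Here there is a further difficulty: the $B_j$ are unbounded, and could concentrate where the average density is large. We therefore cap the density, and control the effect of the cap by discrete integration by parts (see \cite{Privault}).

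\begin{proof}[Lemma~\ref{l:cube}]
Let $u=(u_j)_{j\in v}$ be functions such that $u_j$ does not depend on $z_j$. Then $\Ex[u_j\partial_jG_v]=\Ex[z_ju_jG_v]$. So the linear functional
\[
Q_v(u)=\Ex\Big[G_v\Big(\sum_{j\in v}u_j-\Gamma\sqrt{|v|}\sum_{j\in v}z_ju_j\Big)\Big]
\]
satisfies, by \eqref{e:drift},
\begin{equation}\label{e:Q}
Q_v(u)\le\sum_{j\in v}\Ex[u_jB_j]\qquad\text{whenever all }u_j\ge0 .
\end{equation}

\emph{Biasing one interval.} Put $\kappa=\sqrt{|v|}/(2\Gamma)$ and $\tau=5/\kappa$. For large $C_4$ we have $\tau\le1$, as $|v|>2^K$. Define
\[
\pi_t=\prod_{i\in v}(1+tz_i),\qquad
\pi_{t,j}=\prod_{i\in v\setminus\{j\}}(1+tz_i),\qquad
\Lambda_{v,j}=\int_0^\tau\kappa e^{-\kappa t}\pi_{t,j}\,dt .
\]
We have $\sum_jz_j\pi_{t,j}=\pi_t'$ (the derivative in $t$), $\sum_j\pi_{t,j}\ge|v|\pi_t/2$, and $\Gamma\sqrt{|v|}\,\kappa=|v|/2$. Hence
\[
\sum_j\Lambda_{v,j}-\Gamma\sqrt{|v|}\sum_jz_j\Lambda_{v,j}
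\ge\frac{|v|}2\int_0^\tau e^{-\kappa t}(\kappa\pi_t-\pi_t')\,dt
=\frac{|v|}2\,(1-e^{-5}\pi_\tau).
\]
Since $\Ex\pi_\tau=1$ and $0\le G_v\le1$, it follows that
\begin{equation}\label{e:mainterm}
Q_v(\Lambda_v)\ge\frac{|v|}2\,(\Ex G_v-e^{-5}).
\end{equation}

\emph{Capping the density.} Let
\[
\bar\Lambda_j=\frac1K\sum_{v\ni j}\Lambda_{v,j},\qquad
\theta_j=1-\frac1{\max(1,\bar\Lambda_j)},\qquad
R_{v,j}=\theta_j\Lambda_{v,j}.
\]
None of these depends on $z_j$. The functions $\Lambda_{v,j}-R_{v,j}$ are nonnegative, and their sum over $v\ni j$ is at most $K$. Summing \eqref{e:Q} over $v$ therefore gives
\begin{equation}\label{e:sum}
K\sum_j\Ex B_j\ge\sum_v\big(Q_v(\Lambda_v)-Q_v(R_v)\big).
\end{equation}
Now $\sum_v|v|=Kn$ and $e^{-5}/2<1/200$. By \eqref{e:mainterm} and \eqref{e:sum}, it remains to show that $Q_v(R_v)\le|v|/200$.

\emph{Bounding the remainder.} We have $\Ex(1+tz_i)^4\le\exp(6t^2)$. So, for $t\le\tau$, any product of distinct factors of $\pi_t$ has $L_4$ norm at most $\exp(150\Gamma^2)$. With $Y=10\Gamma\exp(150\Gamma^2)$, this gives
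\[
\|\Lambda_{v,j}\|_4\le Y,\qquad\|\partial_i\Lambda_{v,j}\|_4\le Y/\sqrt{|v|}\quad(i\in v),
\]
and $\partial_i\Lambda_{v,j}=0$ for $i\notin v$. If the smallest member of $\mathcal V$ containing both $i$ and $j$ has size $2^k$, summing a geometric series gives $\|\partial_i\bar\Lambda_j\|_4\le4Y2^{-k/2}/K$. For each $j$ and $k$ there are at most $2^k$ such $i$. Therefore
\[
\sum_i\|\partial_i\bar\Lambda_j\|_4^2\le16Y^2/K .
\]
The Poincar\'e inequality $\operatorname{Var}F\le\sum_i\|\partial_iF\|_2^2$ \cite{ODonnell} gives the same bound for $\operatorname{Var}\bar\Lambda_j$. Since $\Ex\bar\Lambda_j\le1$, we have $0\le\theta_j\le\min(1,|\bar\Lambda_j-\Ex\bar\Lambda_j|)$. Thus
\[
\|\theta_j\|_4^2\le\|\theta_j\|_2\le4Y/\sqrt K .
\]
Also $|\partial_i\theta_j|\le|\partial_i\bar\Lambda_j|$, because $\theta_j$ is a $1$-Lipschitz function of $\bar\Lambda_j$.

The product rule on the cube reads $\partial_i(FF')(z)=F(z)\,\partial_iF'(z)+F'(z^i)\,\partial_iF(z)$, where $z^i$ is $z$ with sign $i$ flipped. With H\"older's inequality it gives
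\[
\|\partial_iR_{v,j}\|_2\le\|\theta_j\|_4\|\partial_i\Lambda_{v,j}\|_4+\|\Lambda_{v,j}\|_4\|\partial_i\theta_j\|_4 .
\]
Combining these bounds,
\[
\|R_{v,j}\|_2^2+\sum_i\|\partial_iR_{v,j}\|_2^2
\le\frac{4Y^3}{\sqrt K}+\frac{8Y^3}{\sqrt K}+\frac{32Y^4}{K}
\le\frac{44Y^4}{\sqrt K}=:\zeta^2 .
\]
For $i\ne j$, averaging over $z_i$ and then over $z_j$ shows that
\[
\Ex[z_iz_jR_{v,i}R_{v,j}]=\Ex[\partial_jR_{v,i}\,\partial_iR_{v,j}]
\le\tfrac12\big(\|\partial_jR_{v,i}\|_2^2+\|\partial_iR_{v,j}\|_2^2\big).
\]
Hence $\|\sum_{j\in v}z_jR_{v,j}\|_2^2\le|v|\zeta^2$, and so $Q_v(R_v)\le(1+\Gamma)\zeta|v|$. This is at most $|v|/200$ when $K\ge\exp(C_4\Gamma^2)$ and $C_4$ is large enough. \qed
\end{proof}

\section{Future Work}\label{s:future}

For loads at most $1/2$, we have shown that stateless placement with a bounded movement factor can attain deviation of order $\sqrt{\mu\log\log\mu}$ in every tree, and no smaller order in binary trees. We have also found the cost of three families of stricter guarantees.

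Our scheme uses ideal real-valued randomness, and we have not optimized its constants or its lookup time. A version with finite precision and fast lookups would be needed in practice. The movement bound also deteriorates as the load of a server approaches $1$, which may be avoidable.

The rotation property uses a single order of the servers. We do not know whether the same threshold holds for several overlapping hierarchies, such as separate power and network trees \cite{Multitrees}. Finally, the lower bound treats the placement as a function of the current loads. The corresponding trade-off for fair schemes that may remember earlier placements is not settled here.

\appendix

\section{Proof of Stability of the Nets in the Divide Phase}

We prove Lemma~\ref{l:net}. Rescale lengths and priorities so that $d=1$ and the intensity is still $1$. We must show that inserting an arc of length $\delta\le1$ changes $O(\delta)$ net points in expectation.

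A point of the first color is a \emph{leader} if it wins the arc of radius $1$ around itself. This is Mat\'ern's thinning rule \cite{Matern}. The winner of the whole ring is a leader, and leaders are more than $1$ apart. For a leader $p$, let $G$ be the clockwise distance to the next leader, or the length of the ring if there is no other. For each integer $k\ge1$ with $2k+1+V_p\le G$, take the second-color winner of the arc $[p+2k-1,p+2k]$. The net consists of these winners and the leaders.

The gap from $p$ to the first winner lies in $[1,2]$, and gaps between winners lie in $[1,3]$. The gap from the last winner to the next leader lies in $[1,5]$. If no $k$ qualifies, then $1<G<4$. So all gaps lie in $[1,5]$.

Now insert an arc at position $o$. Only points in the new arc or within distance $1$ of $o$ can be a leader in just one ring. Whether this happens is determined by the \emph{near region}, consisting of the new arc and the positions within distance $2$ of $o$.

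A point of priority $t$ in the new arc is a leader with probability $e^{-2t}$. For an old point, each of its two neighborhoods has length $2$ and contains length at most $\delta$ outside the other. It is therefore a leader in exactly one ring with probability at most $2\delta te^{-2t}$. Integrating over positions and priorities, the expected number of changed leaders is at most
\[
\delta\int_0^\infty e^{-2t}\,dt+2\int_0^\infty2\delta te^{-2t}\,dt=\tfrac32\delta .
\]

Let $J$ be the arc around $o$ that extends on each side to the first leader at distance more than $3$ from $o$. If there is no such leader, let $J$ be the whole ring. The arc $J$ is independent of the points in the near region, and the two nets agree outside it. Moreover, $\Ex|J|=O(1)$. To see this, cut the ring outside the near region into disjoint arcs of length $3$. Each, independently with probability $1/3$, has its winner in its middle third, and that winner is a leader.

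If the leaders change, then $O(1+|J|)$ net points change. By independence, this case contributes $O(\delta)$ in expectation. If the leaders do not change, only the gap between leaders that contains $o$ is affected. Because of the mark $V_p$, the number of qualifying $k$ changes with probability at most $\delta$, and by at most one. Each of the other $O(|J|)$ arcs in that gap changes by a set of length at most $2\delta$, so its winner changes with probability at most $2\delta$. This case also contributes $O(\delta)$. \qed

\end{document}
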